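\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,algorithm,algorithmic,float,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Adv}{\mathrm{AdvSNR}}
\newcommand{\rd}{\mathfrak{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hf}{\widehat{f}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
{\bf\LARGE Minimax Rates for Every Convex Adversary\\[4pt] in Gaussian Classification}

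\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How does the amount of data needed for robust classification depend on the perturbations that the adversary may use? We answer this question in the Gaussian model of \citet{schmidt}, for every symmetric convex perturbation set and every covariance. At adversarial signal-to-noise ratio $r$, the minimax excess risk is $e^{-r^2/8}\rd/(rn)$ up to universal constants, once $r\ge1$ and both $\rd$ and $n/\rd$ exceed a constant. Here $\rd\le d$ is an explicit \emph{robust dimension}. The lower bound covers all classifiers. A plug-in rule attains it, and for bounded $r$ it does so without knowing the covariance, even if $n\ll d$. The rate $d/n$ of \citet{dan} turns out to be correct for $\ell_1$ and $\ell_\infty$ adversaries but, at a fixed covariance and a large budget, for no other $\ell_p$. We also determine, up to a factor $\log^2 r$, the sample size needed to reach $1\%$ robust error when the classes stay separated under twice the budget. In the regime of Schmidt et al., the price of robustness is the squared mean width of the perturbation set.
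\end{abstract}

\section{Introduction}

A classifier that must withstand perturbed inputs can need much more training data than one that need not. \citet{schmidt} proved this for two Gaussian classes and an $\ell_\infty$ adversary, and they named other perturbation sets as an important direction for future work.

\citet{dan} took up general perturbation sets. They introduced the Adversarial Signal-to-Noise Ratio (AdvSNR), proposed a plug-in estimator, and stated that the minimax excess risk at AdvSNR $r$ is $e^{-(1/8+o(1))r^2}d/n$ in dimension $d$ with $n$ samples. The perturbation set does not appear in this rate. The reason is that their worst case ranges over all covariances, including ones so large that the adversary is negligible. This leaves open what a \emph{given} adversary costs at a \emph{given} noise level.

In this paper we fix the adversary and the covariance and determine that cost. The answer depends on the geometry of the perturbation set in two ways. The cost of approaching the optimal error depends on how sharply its boundary bends at the scale $n^{-1/2}$. The cost of reaching a fixed error, when the signal is strong, depends on its width.

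\subsection{Our contributions}
All results are non-asymptotic, and the perturbation set may be any compact symmetric convex set.
\begin{itemize}
\item We define the robust dimension as the rescaled bias of the empirical squared AdvSNR. Theorem~\ref{thm:upper} shows that it replaces $d$ in the risk of the plug-in estimator, even when the sample covariance is singular.
\item Theorem~\ref{thm:lower} gives a matching lower bound around every instance, for arbitrary classifiers and with the AdvSNR held exactly at $r$. Together the two theorems give the minimax rate for each adversary up to universal constants (Corollary~\ref{cor:minimax}).
\item Proposition~\ref{prop:lp} evaluates the rate for all $\ell_p$ balls. It can be smaller than the standard rate at the same signal-to-noise ratio by a factor polynomial in $d$. For $1<p<2$ it has a phase of order $n^{-p/2}$.
\item Theorem~\ref{thm:sample} locates, for each adversary, a window of width $\log^2r$ in which the attainable robust error falls from $48\%$ to $1\%$. Corollary~\ref{cor:width} expresses its location through the mean width. Up to this logarithmic factor, it answers the question of Schmidt et al.\ for symmetric convex sets in their model.
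\end{itemize}
Three limits should be noted. Theorem~\ref{thm:lower} needs the robust dimension and $nr^2$ to exceed a universal constant. With unknown covariance, our bounds differ by a factor $1+r^2$. Theorem~\ref{thm:sample} assumes a known covariance and some slack in the budget.

\subsection{Other related works}
\citet{bhagoji} found the optimal robust classifier in this model and the exact Bayes risk under a centered isotropic Gaussian prior. That prior is not least favorable in general. \citet{dobriban} treat imbalanced classes, \citet{javanmard} compute the asymptotic accuracy of $\ell_p$ adversarial training, and \citet{carmon} use unlabeled data. Minimax rates without an adversary appear in \citet{li} and \citet{cai}. Adversarial rates are also known for linear regression \citep{xing}, nonparametric classification \citep{zhang} and PAC learning \citep{montasser,hanneke}. We know of no earlier matching bounds for a general perturbation set at a fixed covariance.

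The closest work in technique is that of \citet{yang} on linear stochastic optimization. They express local regret through the remainder of a support function after linearization, and they write Bayes regret as a Jensen gap. The robust dimension is a quantity of the same kind. Their local bounds match up to constants that depend on the dimension or the radius of the neighborhood. We need universal constants, a curved parameter set and nonlinear decisions. Testing and estimation for a Gaussian mean and a general convex set are studied by \citet{blanchard} and \citet{neykov}.

We borrow several ideas. Our upper bound uses the localization argument familiar from constrained least squares \citep[see][]{chatterjee}. Theorem~\ref{thm:sample} uses the posterior predictive argument of \citet{schmidt} and \citet{bhagoji}, and the Bernstein inequality argument behind Pisier's $K$-convexity estimate \citep[Chapter 2]{pisier}. Its prior plays the role of the $\ell$-position of \citet{figiel}. Its slack in the budget is a form of the tolerance studied by \citet{ashtiani}.

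\subsection{Notations}
We write $|x|$ for the Euclidean norm, $B_p^d$ for the unit $\ell_p$ ball and $\|x\|_A=\sqrt{x^TAx}$. The vectors $g,g'$ are independent standard Gaussians in $\R^d$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. For a compact convex set $S$, we write $\Pi_S$ for the Euclidean projection, $h_S(w)=\max_{y\in S}\ip wy$ for the support function and $W(S)=\E h_S(g)$ for the Gaussian width. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. We often use the Gaussian Poincar\'e inequality $\mathrm{Var}\,F(g)\le\E|\nabla F(g)|^2$.

\section{Preliminaries}

\paragraph{Conditional Gaussian Model}
Under $P_{\mu,\Sigma}$, the label $y$ is uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(y\mu,\Sigma)$, where $\Sigma\succ0$. A learner maps $n$ independent pairs $(x_i,y_i)$, measurably and possibly at random, to a Borel classifier $\hf:\R^d\to\{\pm1\}$.

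\paragraph{Adversarially Robust Classification}
Fix a compact convex set $B=-B$ and a budget $\varepsilon\ge0$. The robust error of $f$ is
\[
R_{\mu}(f)=P_{\mu,\Sigma}\big(\exists\,\delta\in\varepsilon B:\ f(x+\delta)\ne y\big).
\]
The adversary and the covariance enter our results only through the whitened set
\[
K=\varepsilon\,\Sigma^{-1/2}B .
\]
Following \citet{dan}, let $\Adv_\varepsilon(\mu,\Sigma)=2\dist(\Sigma^{-1/2}\mu,K)$. For $r>0$ we study the compact class
\[
D(r,\Sigma)=\{\mu:\Adv_\varepsilon(\mu,\Sigma)=r\}.
\]

\paragraph{Robust Bayes Optimal Classifier}
We rely on the following facts.
\begin{theorem}[\citealp{bhagoji}; see also \citealp{dan}]\label{thm:bayes}
The smallest robust error of any classifier is $R^*=\bar\Phi(\frac12\Adv_\varepsilon(\mu,\Sigma))$. For $w\neq0$, the linear classifier $f_w(x)=\sgn\ip wx$ has robust error $\bar\Phi\big((\ip w\mu-\varepsilon h_B(w))/\|w\|_\Sigma\big)$.
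\end{theorem}
To treat all sample sizes at once, we measure the loss of $f$ at $\mu\in D(r,\Sigma)$ by its \emph{deficit}
\[
\Delta(f,\mu)=\min\big\{r/2,\ r/2-\bar\Phi^{-1}(R_\mu(f))\big\}.
\]
Integrating $\phi$ over $[r/2-\Delta,r/2]$ converts the deficit into excess risk:
\begin{equation}\label{eq:convert}
\phi(r/2)\,\Delta\ \le\ R_\mu(f)-R^*\ \le\ \phi(r/2)\,\Delta\, e^{r\Delta/2},
\end{equation}
where the second inequality requires $\Delta<r/2$.

\paragraph{Robust Dimension}
The squared AdvSNR is convex in $\mu$, so on average a sample makes the problem look easier than it is. The size of this optimism is our measure of complexity.
\begin{definition}
For real $n>0$ and $\hmu\sim\mathcal N(\mu,\Sigma/n)$, the robust dimension at $\mu$ is
\[
\rd_n(\mu)=\frac n4\Big(\E\,\Adv_\varepsilon(\hmu,\Sigma)^2-\Adv_\varepsilon(\mu,\Sigma)^2\Big).
\]
The robust dimension of the class is $\rd_n^*=\max_{\mu\in D(r,\Sigma)}\rd_n(\mu)$.
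\end{definition}
Without an adversary, $\rd_n(\mu)=d$. In general $0\le\rd_n(\mu)\le d$ by Lemma~\ref{lem:q} below.

\begin{example}\label{ex}
Let $\Sigma=I$ and $B=B_\infty^d$, so that $\dist(x,K)^2=\sum_j(|x_j|-\varepsilon)_+^2$. Each coordinate contributes at most $1$ to $\rd_n(\mu)$. A coordinate with $|\mu_j|\le\varepsilon-\sqrt{2\log d/n}$ contributes at most $\E(|g_1|-\sqrt{2\log d})_+^2\le1/d$. If all but $s$ coordinates are of this kind, then $\rd_n(\mu)\le s+1$.
\end{example}

\section{A Plug-in Estimator and Risk Upper Bound}

We write the estimator of \citet{dan} in its dual form. This has the same output when $\hS$ is invertible, and it remains meaningful when $\hS$ is singular.

\begin{algorithm}[H]
\caption{The plug-in estimator}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Step 1:} Set $\hmu=\frac1n\sum_iy_ix_i$. Set $\hS=\Sigma$ if $\Sigma$ is known, and $\hS=\frac1n\sum_ix_ix_i^T-\hmu\hmu^T$ otherwise.
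\STATE {\bfseries Step 2:} Let $\hw$ minimize the convex function $\mathcal L(w)=\frac12w^T\hS w+\varepsilon h_B(w)-\ip w\hmu$.
\STATE {\bfseries Output:} $f_{\hw}$, or a constant classifier if $\hw=0$ or no minimizer exists.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ with the following property. Let $k=\lceil C_1\rceil$ if $\Sigma$ is known and $k=\lceil C_1(1+r^2)\rceil$ otherwise. For all $\mu\in D(r,\Sigma)$, $n\ge1$ and $t\ge1$, the output of Algorithm~\ref{alg} satisfies, with probability at least $1-6e^{-t}$,
\[
\Delta(\hf,\mu)\le 2k\,\frac{\rd_{n/k}(\mu)+t}{nr}
\qquad\text{and}\qquad
\Delta(\hf,\mu)\le 4k\,\frac{\rd_n^*+t}{nr}.
\]
\end{theorem}
The estimator has no tuning parameter, and it knows neither $r$ nor the robust dimension.

\paragraph{Comparisons to \citet{dan}}
Their upper bounds on the excess risk, as $n\to\infty$, are $e^{-r^2/8}d/(rn)$ for known $\Sigma$ and $e^{-r^2/8}rd/n$ for unknown $\Sigma$. Both follow from Theorem~\ref{thm:upper} and \eqref{eq:convert}, since $\rd_n^*\le d$. Their proof needs $\hS$ to be accurate in operator norm, which requires $n\gg d$. Ours does not. In Example~\ref{ex}, the dimension may be exponential in the sample size.

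\paragraph{Proof Sketch:}
The robust dimension bounds the Gaussian width of the set of nearly optimal weight vectors. The sample mean and covariance need to be accurate only on this set, because convexity then keeps $\hw$ inside it.

\section{Minimax Lower Bounds}

\begin{theorem}\label{thm:lower}
There are universal constants $c,C_0$ with the following property. Let $\mu_0\in D(r,\Sigma)$ satisfy $\min\{\rd_n(\mu_0),nr^2\}\ge C_0$. For every learner, even one that knows $\Sigma$, $r$ and $\mu_0$, there is $\mu\in D(r,\Sigma)$ with $\|\mu-\mu_0\|_{\Sigma^{-1}}\le11\sqrt{d/n}$ such that, under $P_{\mu,\Sigma}$,
\[
\Delta(\hf,\mu)\ge c\min\Big\{r,\ \frac{\rd_n(\mu_0)}{nr}\Big\}\qquad\text{with probability at least }0.9 .
\]
\end{theorem}

Let $\Delta_n^*$ be the infimum of the deficits that a learner knowing $\Sigma$ can guarantee, with probability at least $1/2$, at every $\mu\in D(r,\Sigma)$. Define the minimax excess risk $\mathcal E_n^*$ in the same way from $R_\mu(\hf)-R^*$. Combining Theorem~\ref{thm:upper} for $t=3$, Theorem~\ref{thm:lower} and \eqref{eq:convert} gives the rate.

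\begin{corollary}\label{cor:minimax}
For every $B$, $\varepsilon$ and $\Sigma$,
\begin{align*}
\Delta_n^*&\asymp\min\Big\{r,\frac{\rd_n^*}{nr}\Big\}&&\text{if }\min\{\rd_n^*,nr^2\}\ge C_0,\\
\mathcal E_n^*&\asymp e^{-r^2/8}\cdot\frac1r\cdot\frac{\rd_n^*}{n}&&\text{if }r\ge1\text{ and }C_0\le\rd_n^*\le cn .
\end{align*}
Algorithm~\ref{alg} attains these rates. For bounded $r$ it does so without knowing $\Sigma$.
\end{corollary}

\paragraph{Comparisons to \citet{dan}}
Their lower bound pairs each standard problem $(\mu',\Sigma)$ with a robust problem $(\mu,\Sigma)$ in which every \emph{fixed} classifier has at least as much excess risk. However, the training data come from $P_{\mu',\Sigma}$ in one problem and from $P_{\mu,\Sigma}$ in the other, and the reduction does not account for this. The gap cannot be closed at a fixed covariance. The argument would give the rate $e^{-r^2/8}d/(rn)$ for every adversary at $\Sigma=I$, and Proposition~\ref{prop:lp} shows that this is false.

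Their conclusion, which maximizes over $\Sigma$ as well, survives. If $\Sigma=sI$ and $s\to\infty$, then $K$ shrinks to a point and $\rd_n^*\to d$. Corollary~\ref{cor:minimax} thus proves their bound for $r\ge1$ and $2C_0\le d\le cn$.

\paragraph{Proof Sketch:}
No classifier can be good for two means whose midpoint has a small AdvSNR. We put a Gaussian prior on the tangent plane of the surface $D(r,\Sigma)$ at $\mu_0$ and push it onto the surface. The midpoint of two posterior draws then lies below the surface, at a depth proportional to the robust dimension.

\section{Comparing Adversarial and Standard Rates}

\paragraph{Approaching the optimal error}
Since $\rd_n^*\le d$, no adversary makes the rate worse than that of the standard problem with the same signal-to-noise ratio. A smooth adversary can make it much better.

\begin{proposition}\label{prop:lp}
Let $\Sigma=I$, $B=B_p^d$ and $\varepsilon>0$, and define
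\[
\kappa_p=\begin{cases}
\min\{1,\ r\,n^{1-p/2}\varepsilon^{1-p}\},&1\le p\le2,\\
\min\{1,\ r/(\varepsilon d^{1/2-1/p})\},&2\le p<\infty,\\
1,&p=\infty.
\end{cases}
\]
If $\min\{\kappa_pd,nr^2\}\ge C_p$, then $\Delta_n^*$ equals $\min\{r,\kappa_pd/(nr)\}$ up to constants. These constants and $C_p$ depend only on $p$.
\end{proposition}
For $p=1$ and $p=\infty$ this is the standard rate, whatever the budget. For $p=2$ it is $\min\{r,d/(n(r+\varepsilon))\}$. For $1<p<2$ and a large budget, it decays like $d\varepsilon^{1-p}n^{-p/2}$ before it reaches the standard rate.

\paragraph{Reaching a fixed error}
\citet{schmidt} consider a different regime, in which $r$ is very large and the goal is a robust error of $1\%$. Their classes remain well separated when the budget is doubled. Accordingly, let
\[
D^+(r,\Sigma)=\{\mu:\Adv_{2\varepsilon}(\mu,\Sigma)\ge r\}.
\]
Errors are still measured at budget $\varepsilon$. Put $L=K+3B_2^d$ and define
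\begin{gather*}
\Psi(\tau)=\E\big[\dist(\tau g,L)^2-\dist(\tau g,2L)^2\big],\\
\tau_*=\min\{\tau\ge0:\Psi(\tau)\ge(r/40)^2\},\qquad N=\tau_*^{-2}.
\end{gather*}
The function $\Psi$ is continuous, vanishes at $0$ and is unbounded (Appendix~\ref{app:width}), so $0<N<\infty$.

\begin{theorem}\label{thm:sample}
There are universal constants $c,r_0$ such that the following hold for every $B$, $\varepsilon$, known $\Sigma$ and $r\ge r_0$.
\begin{enumerate}
\item[(a)] If $n\ge N$, then for every $\mu\in D^+(r,\Sigma)$, Algorithm~\ref{alg} run with budget $2\varepsilon$ has $R_\mu(\hf)\le0.01$ with probability at least $0.9$.
\item[(b)] If $1\le n\le cN/\log^2r$, then every learner has $\E R_\mu(\hf)\ge0.48$ for some $\mu\in D^+(r,\Sigma)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:width}
If $r\ge r_0$ and $K\subset rB_2^d$, then
\[
N\asymp\frac d{r^4}\Big(1+\frac{W(K)^2}{d}\Big).
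\]
\end{corollary}
The factor $d/r^4$ is the value of $N$ without an adversary, and $W(K)/\sqrt d$ is the mean width of $K$ up to a constant. So when no perturbation is much longer than the signal, the price of robustness is one plus the squared mean width. For $\Sigma=I$ and an $\ell_p$ ball with fixed $p>1$, the price is of order $1+\varepsilon^2d^{1-2/p}$. For the $\ell_2$ ball and a general covariance, it is of order $1+\varepsilon^2\tr(\Sigma^{-1})/d$.

\paragraph{Comparisons to \citet{schmidt} and \citet{bhagoji}}
The setting of Schmidt et al.\ has $|\mu|=\sqrt d$, $\Sigma\asymp\sqrt d\,I$, $B=B_\infty^d$ and $\varepsilon\le1/4$. It meets our conditions with $r\asymp d^{1/4}$, and Corollary~\ref{cor:width} returns their value $1+\varepsilon^2\sqrt d$. For this particular set their logarithmic gap is smaller than ours.

Both papers use isotropic priors, which do not suffice for general sets. If $K$ lies in a subspace of dimension $d/2$, an isotropic prior leaves half of the signal where the adversary cannot reach it. Our prior is adapted to $K$: its covariance is the average Jacobian of a Euclidean projection.

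\section{Proofs and further details}

The change of variables $x\mapsto\Sigma^{-1/2}x$ preserves all risks and commutes with Algorithm~\ref{alg}. We therefore assume that $\Sigma=I$ and that the perturbation set is $K$. Write $\rho=r/2$, $\sigma=n^{-1/2}$ and $u=\dist(\cdot,K)$. For any compact convex set $S$ we have the standard duality formula
\begin{equation}\label{eq:dual}
\tfrac12\dist(x,S)^2=\max_w\big\{\ip wx-h_S(w)-\tfrac12|w|^2\big\},
\end{equation}
whose unique maximizer is $x-\Pi_Sx$.

\subsection{Two lemmas on the robust dimension}

Given $\mu\in\R^d$, let $z=\Pi_K\mu$ and $w_0=\mu-z$. Then $\ip{w_0}{z-y}\ge0$ for all $y\in K$. Define
\begin{gather*}
q_\mu(v)=\min_{y\in K}\big(|v+z-y|^2+2\ip{w_0}{z-y}\big)^{1/2},\\
a(\eta)=h_K(w_0+\eta)-\ip{w_0+\eta}z,\qquad \ell(\eta)=\tfrac12|\eta|^2+a(\eta).
\end{gather*}
The function $a$ is convex and nonnegative, and $a(0)=0$.

\begin{lemma}\label{lem:q}
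The function $q=q_\mu$ is $1$-Lipschitz with $q(0)=0$, the function $q^2$ is convex, and
\begin{align}
u(\mu+v)^2&=u(\mu)^2+2\ip{w_0}v+q(v)^2,\label{eq:expand}\\
\tfrac12q(v)^2&=\max_\eta\{\ip v\eta-\ell(\eta)\}.\label{eq:conj}
\end{align}
In particular, $\rd_n(\mu)=n\,\E q(g/\sqrt n)^2\in[0,d]$. If $u(\mu)=\rho$, then $\Delta(f_{w_0+\eta},\mu)\le2\ell(\eta)/\rho$.
\end{lemma}
\begin{proof}
The function $q$ is a minimum of $1$-Lipschitz functions, and $y=z$ gives $q(0)=0$. Expanding $|w_0+(v+z-y)|^2$ gives \eqref{eq:expand}. For $w=w_0+\eta$ we have
\[
\ip w\mu-h_K(w)-\tfrac12|w|^2=\tfrac12|w_0|^2-\ell(\eta).
\]
With \eqref{eq:dual} and \eqref{eq:expand}, this gives \eqref{eq:conj} and hence the convexity of $q^2$.

For the last claim, suppose $w\ne0$ and let $M=(\ip w\mu-h_K(w))/|w|\le\rho$. By Theorem~\ref{thm:bayes}, $\Delta=\rho-M_+$. The identity above gives $2\ell(\eta)=\rho^2-2M|w|+|w|^2\ge\rho^2-M_+^2\ge\rho\Delta$. If $w=0$, then $2\ell(\eta)=\rho^2$ and the bound holds for any classifier.
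\end{proof}

\begin{lemma}\label{lem:double}
Let $\Lambda(n)=\min\{\rho^2,\rd_n^*/n\}$. Then $\Lambda(n/k)\le2k\Lambda(n)$ for every integer $k\ge1$.
\end{lemma}
\begin{proof}
We first show that every $x\in\R^d$ satisfies
\begin{equation}\label{eq:levels}
\rd_n(x)\le\max\{1,u(x)/\rho\}\,\rd_n^*\le\Big(1+\frac{u(x)^2}{4\rho^2}\Big)\rd_n^*.
\end{equation}
If $x$ is not an interior point of $K$, write $x=z+u(x)\nu$, where $z=\Pi_Kx$ and $\nu$ is a unit outer normal at $z$. The point $\mu=z+\rho\nu$ has $\Pi_K\mu=z$ and $u(\mu)=\rho$. The definition of $q$ gives $q_x^2\le\max\{1,u(x)/\rho\}q_\mu^2$, which proves \eqref{eq:levels} for such $x$. On $K$, the function $\rd_n(x)=n\E u(x+g/\sqrt n)^2$ is convex, so it is maximized on the boundary. This covers the interior.

We may assume that $k\rd_n^*/n\le\rho^2$, since the lemma is otherwise trivial. Fix $\mu$ with $u(\mu)=\rho$ and put $b_j=\E u(\mu+\sqrt{j/n}\,g)^2-\rho^2$. By \eqref{eq:levels},
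\[
b_{j+1}-b_j=\frac1n\E\,\rd_n\big(\mu+\sqrt{j/n}\,g\big)\le\Big(\frac54+\frac{b_j}{4\rho^2}\Big)\frac{\rd_n^*}n .
\]
By induction, $b_j\le2j\rd_n^*/n\le2\rho^2$ for all $j\le k$. Since $b_k=(k/n)\rd_{n/k}(\mu)$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the matrix deviation inequality of \citet{liaw}. If $G$ is an $l\times d$ standard Gaussian matrix and $0\in S\subset sB_2^d$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:dev}
\sup_{\eta\in S}\big||G\eta|-\sqrt l\,|\eta|\big|\le C\big(W(S)+s\sqrt t\big).
\end{equation}

Put $m=n/k$ and $s^2=(\rd_m(\mu)+t)/m$. The first claim of the theorem is that $\Delta\le s^2/\rho$. Since $\Delta\le\rho$, it implies $\Delta\le(\Lambda(m)+t/m)/\rho$, and Lemma~\ref{lem:double} then gives the second claim. The first claim is trivial if $s\ge\rho$, so assume $s<\rho$.

\paragraph{Step 1: Localization.}
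The set $S=\{\eta:\ell(\eta)\le s^2/2\}$ is compact and convex, lies in $sB_2^d$, and contains $0$ in its interior. A direct expansion gives
\begin{equation}\label{eq:basic}
\mathcal L(w_0+\eta)-\mathcal L(w_0)=\ell(\eta)-\ip{\hmu-\mu}\eta+\tfrac12\eta^T(\hS-I)\eta+\ip{(\hS-I)w_0}\eta .
\end{equation}
It suffices to show that \eqref{eq:basic} is positive on the boundary of $S$, where $\ell=s^2/2$. Indeed, by convexity $\mathcal L$ then has a minimizer, every minimizer lies in $w_0+S$, and Lemma~\ref{lem:q} gives $\Delta\le s^2/\rho$.

\paragraph{Step 2: The mean.}
By \eqref{eq:conj}, $\sup_{\eta\in S}\ip{g/\sqrt m}\eta\le\frac12q(g/\sqrt m)^2+s^2/2$. Taking expectations and using the definition of $s$, we get
\begin{equation}\label{eq:width}
W(S)\le\sqrt m\,s^2,\qquad s\sqrt t\le\sqrt m\,s^2 .
\end{equation}
By Gaussian concentration, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:sup}
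\sup_{\eta\in S}\ip g\eta\le3\sqrt m\,s^2 .
\end{equation}
The same bound holds when $g$ is replaced by its projection onto a fixed subspace, since this does not increase the mean or the Lipschitz constant. Thus $\ip{\hmu-\mu}\eta\le3s^2/\sqrt k$ on $S$. If $\Sigma$ is known, then $\hS=I$ and any $k>36$ completes the proof.

\paragraph{Step 3: The covariance.}
If $\Sigma$ is unknown, put $\beta=\rho/\sqrt k\le C_1^{-1/2}$. Since $s<\rho$, we have $1\le t\le ms^2\le\beta^2n$. We may write $\hS=G^TG/n$ with $G$ an $(n-1)\times d$ standard Gaussian matrix. By \eqref{eq:dev} and \eqref{eq:width}, for all $\eta\in S$,
\[
|G\eta|/\sqrt n\ge\sqrt{1-1/n}\,|\eta|-Cs^2/\sqrt k\ge|\eta|-C\beta s .
\]
Hence $\eta^T(\hS-I)\eta\ge-C\beta s^2$ on $S$.

Next let $\nu=w_0/\rho$ and $\xi=G\nu$. Then
\[
(\hS-I)w_0=\rho\Big(\frac{|\xi|^2}n-1\Big)\nu+\frac{\rho|\xi|}n\,g^\perp,
\]
where $g^\perp$ is a standard Gaussian vector in $\nu^\perp$. Since $1\le t\le n$, the $\chi^2$ tail bound gives $\big||\xi|^2/n-1\big|\le C\sqrt{t/n}$ with probability at least $1-2e^{-t}$. On this event $|\xi|\le C\sqrt n$. Applying \eqref{eq:sup} to $-g^\perp$ and using \eqref{eq:width}, we obtain on $S$
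\[
\ip{(\hS-I)w_0}\eta\ge-C\rho s\sqrt{t/n}-C\rho s^2\sqrt{m/n}\ge-C\beta s^2 .
\]
Outside an event of probability $6e^{-t}$, the expression \eqref{eq:basic} is therefore at least $s^2(\frac12-3/\sqrt k-C\beta)$ on the boundary of $S$. This is positive when $C_1$ is large.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma lets us handle nonlinear classifiers under a non-Gaussian prior.

\begin{lemma}\label{lem:mid}
For every classifier $f$ and all $\mu_1,\mu_2$ with midpoint $\bar\mu$,
\[
R_{\mu_1}(f)+R_{\mu_2}(f)\ge2\bar\Phi(u(\bar\mu)).
\]
\end{lemma}
\begin{proof}
Let $z=\Pi_K\bar\mu$. The adversary may always play $\delta=-yz$, so
\[
2R_{\mu_i}(f)\ge\PP\big(f(\mu_i-z+g)\ne1\big)+\PP\big(f(-\mu_i+z+g)\ne-1\big).
\]
Pair the first term for $i=1$ with the second term for $i=2$. These are the two errors of a test between standard Gaussians whose means differ by $2(\bar\mu-z)$, so their sum is at least $2\bar\Phi(u(\bar\mu))$. The same holds for the two remaining terms.
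\end{proof}

Let $q=q_{\mu_0}$ and $\nu=(\mu_0-\Pi_K\mu_0)/\rho$, and let $g^\perp$ be the projection of $g$ onto $\nu^\perp$.

\paragraph{Step 1: Choosing the scale.}
The function $A(\tau)=(\E q(\tau g^\perp)^2)^{1/2}$ is continuous and $A(0)=0$. Since $q$ is $1$-Lipschitz, $A(\sigma)\ge\sigma(\sqrt{\rd_n(\mu_0)}-1)$. Choose $\tau\in(0,\sigma]$ such that
\[
A:=A(\tau)=\min\{A(\sigma),\rho/200\}.
\]
By taking $C_0$ large, we can make $\tau/A\le\sigma/A$ as small as we wish. Also
\[
\delta:=\frac{A^2}{40\rho}\ge c\min\Big\{r,\frac{\rd_n(\mu_0)}{nr}\Big\}.
\]

\paragraph{Step 2: A parametrization of the class.}
For $x\in\nu^\perp$, consider the map
\[
s\mapsto\frac1{2\rho}\min\{q(x-s\nu),\ \rho/100\}^2 .
\]
It is $\frac1{100}$-Lipschitz in $s$ and in $x$. It therefore has a unique fixed point $\psi(x)\ge0$, and $\psi$ is $\frac1{99}$-Lipschitz with $\psi(0)=0$. Put $\mu(x)=\mu_0+x-\psi(x)\nu$.

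Call $x$ \emph{typical} if $|q(x)-A|\le A/100$. For typical $x$, let $b=q(x-\psi(x)\nu)$. The fixed point equation gives $\psi(x)\le b/200$, so $|b-q(x)|\le b/200$. Hence $0.98A\le b\le1.02A<\rho/100$. The truncation is thus inactive, and
\begin{equation}\label{eq:psi}
2\rho\psi(x)=b^2\ge0.96A^2,\qquad\psi(x)\le A/100 .
\end{equation}
By \eqref{eq:expand}, $u(\mu(x))^2=\rho^2-2\rho\psi(x)+b^2=\rho^2$. So $\mu(x)\in D(r,I)$ for every typical $x$.

\paragraph{Step 3: Conflicting pairs.}
Say that $x,x'$ \emph{conflict} if both are typical and $q((x+x')/2)\le0.94A$. Let $\bar\mu$ be the midpoint of $\mu(x)$ and $\mu(x')$ for such a pair. By \eqref{eq:expand}, \eqref{eq:psi} and the Lipschitz property of $q$,
\[
u(\bar\mu)^2\le\rho^2-0.96A^2+(0.95A)^2\le\rho^2-A^2/20 .
\]
Thus $u(\bar\mu)\le\rho-\delta$. By Lemma~\ref{lem:mid}, no classifier has deficit less than $\delta$ at both $\mu(x)$ and $\mu(x')$.

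\paragraph{Step 4: Two posterior draws conflict.}
Draw $X=\tau g^\perp$ and let the true mean be $\mu(X)$. By sufficiency, we may regard the learner as a randomized function of $\hmu=\mu(X)+\sigma g'$. Consider instead the idealized observation
\[
Y=\mu_0+X-(\E\psi(X))\,\nu+\sigma g' .
\]
The total variation distance between the laws of $(X,\hmu)$ and $(X,Y)$ is at most
\[
\frac{\E|\psi(X)-\E\psi(X)|}{\sigma\sqrt{2\pi}}\le\frac{\tau}{99\,\sigma\sqrt{2\pi}}\le0.01,
\]
by the Poincar\'e inequality.

Run the learner on $Y$, and let $X'$ be a fresh draw from the law of $X$ given $Y$. Then $X$ and $X'$ are independent and identically distributed given $(Y,\hf)$. They are jointly Gaussian with correlation $\tau^2/(\tau^2+\sigma^2)\le1/2$. So their midpoint $\bar X$ has the law of $\lambda X$ for some $0<\lambda\le\sqrt3/2$. Since $q^2$ is convex and vanishes at $0$,
\[
\E q(\bar X)\le\big(\E q(\lambda X)^2\big)^{1/2}\le\sqrt\lambda\,A\le0.931A .
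\]
Both $q(X)$ and $q(\bar X)$ have variance at most $\tau^2$, and so $A-\tau\le\E q(X)\le A$. When $C_0$ is large, Chebyshev's inequality shows that $X$ and $X'$ conflict with probability at least $1-10^{-4}$.

Let $\mathcal S$ be the event that $X$ is typical and $\Delta(\hf,\mu(X))<\delta$, and define $\mathcal S'$ likewise from $X'$. By Step 3,
\[
\PP(\mathcal S)^2\le\E\big[\PP(\mathcal S\mid Y,\hf)^2\big]=\PP(\mathcal S\cap\mathcal S')\le10^{-4}.
\]
With the real observation $\hmu$, the probability of $\mathcal S$ is therefore at most $0.02$.

Finally, with probability at least $0.98$, $X$ is typical and $|X|\le10\sigma\sqrt d$. For some such $x$, the learner has deficit less than $\delta$ at $\mu(x)$ with probability below $0.1$. This mean lies in $D(r,I)$ and satisfies $|\mu(x)-\mu_0|\le11\sigma\sqrt d$.\qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Take $r_0=1280$. For $s>0$, write $F_s(x)=\frac12\dist(x,sL)^2$ and $\theta_s(x)=x-\Pi_{sL}x$.

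\begin{proof}[Proof of part (a)]
Let $\xi=\hmu-\mu$ and $Z=F_1(\xi)-F_2(\xi)\ge0$. Since $\sigma\le\tau_*$, we have $\E Z=\Psi(\sigma)/2\le\rho^2/800$. Put $\widehat\theta=\theta_2(\hmu)$, $v=\theta_2(\mu)$ and $v'=\theta_2(\xi)$. We evaluate \eqref{eq:dual} for $F_1(\xi)$ at $\widehat\theta$ and at $v'$, and for $F_2(\hmu)$ at $v+v'$. Using the subadditivity of $h_L$ in the last case, we get
\begin{align*}
\ip{\widehat\theta}\mu-h_L(\widehat\theta)&\ge F_2(\hmu)-F_1(\xi),\\
h_L(v')&\le Z,\\
F_2(\hmu)&\ge F_2(\mu)+F_2(\xi)+\ip v\xi+\ip{v'}{\mu-v}.
\end{align*}
Since $\mu-v\in2L$ and $L$ is symmetric, $\ip{v'}{\mu-v}\ge-2h_L(v')\ge-2Z$. Hence
\[
\ip{\widehat\theta}\mu-h_L(\widehat\theta)\ge\tfrac12|v|^2+\ip v\xi-3Z .
\]
Here $|v|\ge\dist(\mu,2K)-6\ge\rho/2$. As $\sigma\le1$, we have $\ip v\xi\ge-2|v|\ge-|v|^2/4$ with probability at least $0.97$. By Markov's inequality, $Z<\rho^2/48$ with probability at least $0.94$. On both events the right side is positive, which means that
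\[
\ip{\widehat\theta}\mu-h_K(\widehat\theta)>3|\widehat\theta| .
\]
In particular $\widehat\theta\ne0$. Because $2L=2K+6B_2^d$, the vector $\widehat\theta$ is then a positive multiple of $\hmu-\Pi_{2K}\hmu$, which is the vector $\hw$ computed with budget $2\varepsilon$. By Theorem~\ref{thm:bayes}, the robust error is at most $\bar\Phi(3)<0.01$.
\end{proof}

\begin{proof}[Proof of part (b)]
Write $\tau=\tau_*$. The assumption on $n$ forces $N\ge1$, so $\tau\le1$. We construct a Gaussian prior under which $\mu$ is far from $2K$ while its posterior mean is close to $K$.

\textbf{Step 1: The average Jacobian.}
The maximizer in \eqref{eq:dual} is unique. By Danskin's theorem and dominated convergence, $s\mapsto\E F_s(\tau g)$ therefore has derivative $-\E h_L(\theta_s(\tau g))$. By the mean value theorem, some $s\in[1,2]$ satisfies $\E h_L(\theta_s(\tau g))=\Psi(\tau)/2=\rho^2/800$. Put
\[
M=sL,\qquad P(g)=\Pi_M(\tau g),\qquad\theta(g)=\tau g-P(g).
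\]
Both $P$ and $\theta$ are odd, and
\[
\Gamma:=\E\ip\theta P=\E h_M(\theta)\in[\rho^2/800,\ \rho^2/400].
\]
The map $\Pi_M$ is $1$-Lipschitz and is the gradient of a convex function. Its Jacobian $H(g)$ at $\tau g$ thus exists almost surely, is symmetric, and satisfies $0\preceq H\preceq I$. Define
\[
J=\E H(g),\qquad Q=\tau^2\tr\big(J(I-J)\big).
\]
Let $P=\sum_{j\ge1}P_j$ be the Hermite expansion of $P$ by degree, and let $V=\sum_{j\ge2}\E|P_j|^2$. Integration by parts gives $P_1=\tau Jg$. Hence $\Gamma=\E\ip{\tau g}P-\E|P|^2=Q-V$. Moreover,
\[
\tau^2\tr J^2+2V\le\sum_jj\,\E|P_j|^2=\tau^2\,\E\tr H^2\le\tau^2\tr J .
\]
So $2V\le Q$, and we conclude that
\begin{equation}\label{eq:VGQ}
V\le\Gamma\le Q .
\end{equation}

\textbf{Step 2: The prior is far from $2K$.}
Let $\mu=64\tau J^{1/2}g$. The vector $g_1=J^{1/2}g+(I-J)^{1/2}g'$ is standard Gaussian. We show that $w(g)=\E[\theta(g_1)\mid g]$ separates $\mu$ from $2K$ on average.
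\begin{itemize}
\item Since $\E[g\mid g_1]=J^{1/2}g_1$, we have $\E\ip w\mu=64\tau\,\E\ip{\theta(g_1)}{Jg_1}=64Q$.
\item Since $K\subset M$, Jensen's inequality and \eqref{eq:VGQ} give $\E h_{2K}(w)\le2\Gamma\le2Q$.
\item We have $\E w=0$ and $\nabla w=\tau\,\E[I-H(g_1)\mid g]\,J^{1/2}$. The Poincar\'e and Jensen inequalities give $\E|w|^2\le\tau^2\,\E\tr\big(J(I-H)^2\big)\le Q$.
\end{itemize}
Now $|w|\dist(\mu,2K)\ge\ip w\mu-h_{2K}(w)$. Taking expectations and applying Cauchy--Schwarz,
\[
\E\dist(\mu,2K)^2\ge62^2Q\ge4.8\rho^2 .
\]
The variance of $\dist(\mu,2K)$ is at most $64^2\tau^2\le\rho^2/100$, so its mean is at least $2\rho$. By Chebyshev's inequality,
\begin{equation}\label{eq:inclass}
\PP\big(\mu\notin D^+(r,I)\big)\le0.01 .
\end{equation}

\textbf{Step 3: A multiple of $\tau Jg$ is close to $K$.}
This step adapts Pisier's argument. Let $k=\lceil\log_2\rho\rceil$. By Bernstein's inequality, every real polynomial $\pi$ of degree at most $k$ satisfies $|\pi'(0)|\le2k\max_{|t|\le1/2}|\pi(t)|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\omega$ on $[-\frac12,\frac12]$ with total variation at most $2k$ and
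\[
\int t^j\,d\omega(t)=\mathbb I(j=1)\qquad(0\le j\le k).
\]
For $|t|\le1/2$, Mehler's formula gives
\[
\sum_jt^jP_j(g)=\E\big[P(tg+\sqrt{1-t^2}\,g')\mid g\big]\in M .
\]
Let $U(g)$ be the integral of this vector against $\omega$. Since $M$ is convex and symmetric, $U\in2kM\subset4kK+12kB_2^d$. The difference $U-\tau Jg$ equals $\sum_{j>k}(\int t^jd\omega)P_j$. By \eqref{eq:VGQ}, its $L^2$ norm is at most $2k\,2^{-k}\sqrt V\le k$. Therefore
\begin{equation}\label{eq:near}
\E\,u(\beta\tau Jg)\le13k\beta\qquad\text{whenever }0\le\beta\le1/(4k).
\end{equation}

\textbf{Step 4: The Bayes risk.}
The prior covariance is $\Sigma_0=64^2\tau^2J$. The posterior is $\mathcal N(m,\Sigma_1)$ for some $\Sigma_1\succeq0$, where $m$ is a centered Gaussian vector with covariance
\[
\Sigma_0^2(\Sigma_0+I/n)^{-1}\preceq n\Sigma_0^2=(\beta\tau J)^2,\qquad\beta=64^2\sqrt{n/N}.
\]
For $c$ small enough, $n\le cN/\log^2r$ implies $13k\beta\le1/40$. Adding independent centered noise can only increase the mean of the convex function $u$, so \eqref{eq:near} gives $\E u(m)\le1/40$.

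The posterior average of $R_\mu(\hf)$ is the robust error of $\hf$ under $P_{m,I+\Sigma_1}$. By Theorem~\ref{thm:bayes}, this is at least $\bar\Phi(u(m))\ge\frac12-u(m)/\sqrt{2\pi}$. The Bayes risk is thus at least $0.49$. By \eqref{eq:inclass}, means outside $D^+(r,I)$ contribute at most $0.01$ to it. Hence some $\mu\in D^+(r,I)$ has $\E R_\mu(\hf)\ge0.48$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ashtiani et~al.(2023)]{ashtiani} Ashtiani, H., Pathak, V., and Urner, R. (2023). Adversarially robust learning with tolerance. In \emph{Algorithmic Learning Theory}.

\bibitem[Ball et~al.(1994)]{ball} Ball, K., Carlen, E.~A., and Lieb, E.~H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Inventiones Mathematicae}, 115:463--482.

\bibitem[Bhagoji et~al.(2019)]{bhagoji} Bhagoji, A.~N., Cullina, D., and Mittal, P. (2019). Lower bounds on adversarial robustness from optimal transport. In \emph{Advances in Neural Information Processing Systems}.

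\bibitem[Blanchard et~al.(2017)]{blanchard} Blanchard, G., Carpentier, A., and Gutzeit, M. (2017). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. arXiv:1702.03760.

\bibitem[Cai and Zhang(2019)]{cai} Cai, T.~T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. \emph{Journal of the Royal Statistical Society, Series B}, 81:675--705.

\bibitem[Carmon et~al.(2019)]{carmon} Carmon, Y., Raghunathan, A., Schmidt, L., Liang, P., and Duchi, J.~C. (2019). Unlabeled data improves adversarial robustness. arXiv:1905.13736.

\bibitem[Chatterjee(2014)]{chatterjee} Chatterjee, S. (2014). A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42:2340--2381.

\bibitem[Dan et~al.(2020)]{dan} Dan, C., Wei, Y., and Ravikumar, P. (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. In \emph{International Conference on Machine Learning}. arXiv:2006.16384.

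\bibitem[Dobriban et~al.(2020)]{dobriban} Dobriban, E., Hassani, H., Hong, D., and Robey, A. (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.

\bibitem[Figiel and Tomczak-Jaegermann(1979)]{figiel} Figiel, T. and Tomczak-Jaegermann, N. (1979). Projections onto Hilbertian subspaces of Banach spaces. \emph{Israel Journal of Mathematics}, 33:155--171.

\bibitem[Hanneke and Shaeiri(2026)]{hanneke} Hanneke, S. and Shaeiri, A. (2026). Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

\bibitem[Javanmard and Soltanolkotabi(2020)]{javanmard} Javanmard, A. and Soltanolkotabi, M. (2020). Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213.

\bibitem[Li et~al.(2017)]{li} Li, T., Yi, X., Caramanis, C., and Ravikumar, P. (2017). Minimax Gaussian classification \& clustering. In \emph{Artificial Intelligence and Statistics}.

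\bibitem[Liaw et~al.(2017)]{liaw} Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169.

\bibitem[Montasser et~al.(2019)]{montasser} Montasser, O., Hanneke, S., and Srebro, N. (2019). VC classes are adversarially robustly learnable, but only improperly. arXiv:1902.04217.

\bibitem[Neykov(2022)]{neykov} Neykov, M. (2022). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.

\bibitem[Pisier(1989)]{pisier} Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

\bibitem[Schmidt et~al.(2018)]{schmidt} Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Madry, A. (2018). Adversarially robust generalization requires more data. In \emph{Advances in Neural Information Processing Systems}.

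\bibitem[Xing et~al.(2020)]{xing} Xing, Y., Zhang, R., and Cheng, G. (2020). Adversarially robust estimate and risk analysis in linear regression. arXiv:2012.10278.

\bibitem[Yang and Yuan(2026)]{yang} Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

\bibitem[Zhang et~al.(2026)]{zhang} Zhang, Y., Peng, J., and Yang, Y. (2026). Nonparametric classification under adversarial attacks: decision-boundary geometry and optimal rates. arXiv:2611.19347.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:lp}}

Suppose that $\min\{\kappa_pd,nr^2\}\ge2$. We show that $\min\{\rd_n^*,nr^2\}$ and $\min\{\kappa_pd,nr^2\}$ agree up to constants depending only on $p$. Corollary~\ref{cor:minimax} then gives the proposition when $C_p$ is large. Let $b=\max_{y\in K}|y|$, so that $b=\varepsilon$ for $p\le2$ and $b=\varepsilon d^{1/2-1/p}$ for $p\ge2$.

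\paragraph{Upper bound.}
The bound $\rd_n^*\le d$ settles every case with $\kappa_p=1$, so let $p<\infty$. Write $\mu\in D(r,I)$ as $z+\rho\nu$ with $z=\Pi_K\mu$, and let $v$ be the projection of $\sigma g$ onto $\nu^\perp$.

The point $z+v$ lies on a supporting hyperplane of $K$. Hence $\lambda=\|z+v\|_p/\varepsilon\ge1$ and $\zeta:=u(\mu+v)-\rho\ge0$. Since $(z+v)/\lambda\in K$, we also have $\zeta\le u(z+v)\le b(\lambda-1)$. By Jensen's inequality,
\[
\E\zeta\le j:=b\big(\E\|z+\sigma g\|_p/\varepsilon-1\big).
\]
By \eqref{eq:expand} and the Poincar\'e inequality, $\E q(v)^2=2\rho\E\zeta+\E\zeta^2\le2\rho j+j^2+\sigma^2$. Also $\sigma^2\rd_n(\mu)\le2\E q(v)^2+2\sigma^2$, because $q$ is $1$-Lipschitz. Treating $j\le\rho$ and $j>\rho$ separately, we get
\[
\min\{\rd_n(\mu),n\rho^2\}\le6n\rho j+4 .
\]
For $p\le2$, the scalar inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$ gives $\E\|z+\sigma g\|_p^p\le\varepsilon^p+d\sigma^p$, and so $j\le d\sigma^p\varepsilon^{1-p}$. For $p\ge2$, we use $\|x+y\|_p^2+\|x-y\|_p^2\le2\|x\|_p^2+2(p-1)\|y\|_p^2$ \citep{ball}. It gives $j\le C_p'\,b\sigma^2d^{2/p}/\varepsilon^2=C_p'\,\sigma^2d/b$. In both cases $n\rho j$ is at most a constant times $\kappa_pd$ when $\kappa_p<1$.

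\paragraph{Lower bound.}
Any vector $w_0$ of norm $\rho$ equals $\mu-\Pi_K\mu$ for some $\mu\in D(r,I)$: add to it a maximizer of $\ip{w_0}\cdot$ over $K$. In \eqref{eq:conj}, take $v=\sigma g$, and take $\eta_i=\alpha\sgn(g_i)$ on an index set $T$ and $\eta_i=0$ elsewhere. Then $\E a(\eta)=\E h_K(w_0+\eta)-h_K(w_0)$ and
\[
\tfrac12\sigma^2\rd_n^*\ge|T|\big(\alpha\sigma\sqrt{2/\pi}-\alpha^2/2\big)-\E a(\eta).
\]
Since $\sqrt{2/\pi}>3/4$, we have $\rd_n^*\ge c|T|\alpha/\sigma$ whenever $0\le\alpha\le\sigma/2$ and $\E a(\eta)\le|T|\alpha\sigma/2$. Recall that $h_K=\varepsilon\|\cdot\|_{p'}$, where $1/p+1/p'=1$.
\begin{itemize}
\item For $p\le2$, take $w_0=\rho e_1$, $T=\{2,\dots,d\}$ and $\alpha=\frac12\min\{\sigma,\rho(\sigma/\varepsilon)^{p-1}\}\ge\sigma\kappa_p/4$. If $p=1$, then $\E a(\eta)=0$. If $p>1$, then $\E a(\eta)\le\varepsilon\rho|T|(\alpha/\rho)^{p'}\le|T|\alpha\sigma/2$, because $(p-1)(p'-1)=1$ and $p'\ge2$.
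\item For $2\le p<\infty$, take $w_0=\rho(1,\dots,1)/\sqrt d$, $T=\{1,\dots,d\}$ and $\alpha=\sigma\kappa_p/2\le\sigma\rho/b$. We have $h_K\le b|\cdot|$, with equality at $w_0$. So $\E a(\eta)\le b(\sqrt{\rho^2+d\alpha^2}-\rho)\le bd\alpha^2/(2\rho)\le d\alpha\sigma/2$.
\item For $p=\infty$, take the same $w_0$ and $T$ with $\alpha=\min\{\sigma/2,\rho/\sqrt d\}$. The coordinates of $w_0+\eta$ are nonnegative, so $\E a(\eta)=0$.
\end{itemize}
The first two cases give $\rd_n^*\ge c\kappa_pd$. The third gives $\rd_n^*\ge c\min\{d,\sqrt{d\cdot nr^2}\}\ge c\min\{d,nr^2\}$.\qed

\section{Proof of Corollary~\ref{cor:width}}\label{app:width}

For a compact convex set $S$ containing $0$,
\[
|x|^2-\dist(x,S)^2=\max_{y\in S}\big(2\ip xy-|y|^2\big).
\]
This quantity is nonnegative and lies between $2h_S(x)-\max_{y\in S}|y|^2$ and $2h_S(x)$. Subtracting its value for $S=L$ from its value for $S=2L$ gives
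\[
2\tau W(L)-4\max_{y\in L}|y|^2\le\Psi(\tau)\le4\tau W(L).
\]
In particular, $\Psi$ is unbounded for every $K$. If $K\subset rB_2^d$, then $L\subset2rB_2^d$, and the two bounds give $\tau_*\asymp r^2/W(L)$. Since $W(L)=W(K)+3\E|g|\asymp W(K)+\sqrt d$, we obtain $N\asymp(W(K)^2+d)/r^4$.\qed

\end{document}
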